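\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Globally Convergent Computation of Stability Radii for Large-Scale Dissipative Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the stability radius of an asymptotically stable dissipative Hamiltonian system $\dot x=(J-R)Qx$ under restricted Hermitian perturbations of $R$, together with the unstructured radii. The subspace frameworks of Aliyev, Mehrmann and Mengi for these radii rest on a Hermite interpolation theorem and converge only locally. We keep their rational Krylov subspaces and replace the reduced problem by a relaxation, which interpolates the backward error and lies below it at every frequency. The relaxation needs a positive lower bound on the distance to instability. We give a formula for such a bound, and the bound enters the iteration count only through its logarithm. In exact arithmetic, and with the small reduced problems solved globally, the method returns a guaranteed lower bound on the radius with backward error $\eps$ after $O(\log(1/\eps))$ iterations. The constants are explicit and do not involve the order of the system. If the optimal frequencies are finite in number, then $O(\log\log(1/\eps))$ iterations suffice, without any smoothness assumption. If they are all smooth and nondegenerate, the order of convergence is at least $1+\sqrt2$ with two block solves per iteration. For Hermitian perturbations, on a class of normalized systems with $R\ge\beta I$ and for $\eps\le\beta^9$, the number of linear solves is optimal among deterministic methods up to a constant factor.
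\\[10pt]
\textbf{Key words.} Dissipative Hamiltonian system, structured stability radius, subspace projection, Hermite interpolation, global convergence, query complexity.
\\[5pt]
\textbf{AMS subject classifications.} 65F15, 93D09, 93A15, 90C26
\end{abstract}

\section{Introduction}
A \emph{dissipative Hamiltonian (DH) system} has the form
\begin{equation}\label{DH}
\dot x=(J-R)Qx,\qquad J=-J^H,\quad R=R^H\ge0,\quad Q=Q^H>0,
\end{equation}
with $n\times n$ coefficients. Its energy $\frac12x^HQx$ cannot increase, but small errors in the coefficients may still move eigenvalues to the imaginary axis. Brake squeal is a prominent instance. The size of the smallest such error is a \emph{stability radius}. Mehl, Mehrmann and Sharma \cite{MMS} derived formulas for these radii, and \cite{BMPS1,BMPS2} treat joint perturbations and differential-algebraic systems. The radii considered here are global minima of a nonconvex backward error $\eta(\omega)$ over the frequency $\omega$.

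For large $n$, Aliyev, Mehrmann and Mengi \cite{AMM} project (\ref{DH}) onto rational Krylov subspaces. Their main theorem \cite[Theorem 5.4]{AMM} concerns Hermitian perturbations of $R$. It states that two block solves at a frequency make the reduced backward error agree with $\eta$ there, and that the derivatives agree if both exist. From this they infer a superlinear rate, assuming that the iterates converge to a minimizer at which $\eta$ is smooth. The prototype of that analysis is \cite[Theorem 3.3]{ABMSV}, which yields the R-order $(1+\sqrt5)/2$ when the reduced functions are uniformly smooth. The limit need not be a global minimizer, so the computed value may overstate the robustness of the system. This difficulty is pointed out in the concluding section of \cite{AMM}.

A related method for the real stability radius is quadratically convergent, again locally \cite{Ali}. A computed $\mathcal H_\infty$-norm can be checked afterwards by searching for imaginary eigenvalues of a large structured pencil \cite{SMV}. Global convergence is known for subspace methods that minimize the largest eigenvalue of a Hermitian family, because there projection gives lower bounds \cite{KMMM}. In that setting the order $1+\sqrt2$ was found in \cite{KLV}, and nonsmooth minimizers are treated in \cite{KM}. Hermite interpolating lower bounds for smallest eigenvalues appear in \cite{SK,MMG}. The reduced backward errors of \cite{AMM} are in general not lower bounds, so these arguments do not apply to them.

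We use the subspaces of \cite{AMM}, with $p\ge1$ block solves per frequency ($p=2$ in \cite{AMM}), but a different reduced problem. We project the equations for a left eigenvector and impose only a norm bound on the eigenvector itself. This gives the following results.
\begin{enumerate}
\item The reduced backward error interpolates $\eta$, increases with the subspace, and is a lower bound for $\eta$ on all of $\R$ (Theorem~\ref{thm:interp}).
\item The resulting method converges to the global minimum. It reaches a backward error $\eps$ in $O(\log(1/\eps))$ iterations, with constants that do not involve $n$ (Theorem~\ref{thm:global}).
\item If $\eta$ has finitely many global minimizers, the convergence is superlinear, even when $\eta$ is degenerate, nonsmooth or discontinuous there. If all of them satisfy the smoothness conditions of \cite{AMM} and $\eta''>0$ there, the R-order is at least $(p+\sqrt{p^2+4})/2$, which is $1+\sqrt2$ for $p=2$ (Theorem~\ref{thm:rate}).
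\item For Hermitian perturbations, on a normalized class with $R\ge\beta I$ and for $\eps\le\beta^9$, every deterministic method needs $\Omega(\beta^{-1}\log(1/\eps))$ products or shifted solves. Our method attains this order (Theorem~\ref{thm:lower}).
\end{enumerate}
The first three results also cover the unstructured radii. They require one input that \cite{AMM} does not, a positive lower bound $\beta$ on the distance to instability. Lemma~\ref{lem:beta} supplies one, and only $\log(1/\beta)$ enters the iteration counts. As in the convergence analysis of \cite{AMM}, we assume exact arithmetic and global solution of the reduced problems. We make no claim about global convergence of the original algorithms of \cite{AMM}.

Section~\ref{sec:def} defines the radii, and Section~\ref{sec:char} collects their characterizations. The reduced problems are introduced in Section~\ref{sec:red}. Section~\ref{sec:frame} presents and analyzes the framework, and Section~\ref{sec:lower} proves the lower bound.

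\section{Unstructured and Structured Stability Radii}\label{sec:def}
All norms are Euclidean or spectral. We write $\Lambda(\cdot)$ for the spectrum, and $\Im X:=(X-X^H)/(2\ri)$ for a square matrix $X$.

The similarity transformation with $Q^{1/2}$ turns (\ref{DH}) into a DH system with $Q=I$. Up to sign, a perturbation $B\Delta C$ of $J$ or $R$ then changes the system matrix by $(Q^{1/2}B)\Delta(CQ^{1/2})$. A perturbation $B\Delta C$ of $Q$ changes it by $(Q^{1/2}(J-R)B)\Delta(CQ^{-1/2})$. We therefore assume throughout that
\[
Q=I\quad\text{and that}\quad A:=J-R\ \text{ is asymptotically stable.}
\]
In computations this amounts to using the inner product defined by $Q$.

\begin{definition}
Let $B\in\C^{n\times m}$ and $C\in\C^{m'\times n}$. In case {\rm(U)}, let $\mathcal S=\C^{m\times m'}$. In case {\rm(H)}, let $B$ have full column rank, let $C=B^H$, and let $\mathcal S$ be the set of Hermitian $m\times m$ matrices. The \emph{backward error} and the \emph{stability radius} are
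\[
\eta(\omega):=\inf\{\|\Delta\|:\Delta\in\mathcal S,\ \ri\omega\in\Lambda(A-B\Delta C)\},\qquad r:=\inf_{\omega\in\R}\eta(\omega).
\]
\end{definition}

Case (H) gives the radius $r^{\rm Herm}(R;B)$ of \cite{AMM}, which is finite \cite{MMS}. Case (U) covers $r(J;B,C)$, $r(R;B,C)$ and $r(Q;B,C)$, and here we assume $r<\infty$.

In case (H), $\eta$ can be infinite at all but finitely many frequencies, so its value at an approximate minimizer may carry no information. We therefore measure accuracy by
\[
r_\eps:=\inf\big\{\|\Delta\|:\Delta\in\mathcal S,\ \Lambda(A-B(\Delta+E)C)\cap\ri\R\ne\emptyset\text{ for some }\|E\|\le\eps\|\Delta\|\big\},
\]
where $E$ is unstructured. A number in $[r_\eps,r]$ is a guaranteed lower bound on $r$ with \emph{backward error} $\eps$. We have $r_0=r$, and $r_\eps\uparrow r$ as $\eps\downarrow0$ by compactness. In case (U), $r\le(1+\eps)r_\eps$. In case (H), the skew-Hermitian part of $E$ can be read as a small change of $J$.

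\section{Characterizations for Stability Radii}\label{sec:char}
Put
\[
D(\omega):=\ri\omega I-A,\qquad M(\omega):=B^HD(\omega)^{-H}C^H,\qquad \sigma(\omega):=\sigma_{\min}(D(\omega)).
\]
The function $\sigma$ is $1$-Lipschitz, and $\sigma_0:=\min_\R\sigma>0$ is the distance to instability. In case (H), a pair $(u,y)$ is called \emph{admissible} if $\Im(u^Hy)=0$. In case (U), every pair is admissible. The next lemma is a form of the characterizations in \cite{MMS}.

\begin{lemma}\label{lem:char}
\begin{enumerate}
\item[(i)] For any $\Delta$, we have $\ri\omega\in\Lambda(A-B\Delta C)$ if and only if $\Delta^HM(\omega)u=-u$ for some unit vector $u$.
\item[(ii)] Let $\|u\|=1$ and $y\ne0$. Some $\Delta\in\mathcal S$ satisfies $\Delta^Hy=-u$ if and only if $(u,y)$ is admissible. The least norm of such a $\Delta$ is $1/\|y\|$.
\item[(iii)] With $\max\emptyset:=0$,
\[
\mu(\omega):=1/\eta(\omega)=\max\{\|M(\omega)u\|:\|u\|=1,\ (u,M(\omega)u)\text{ admissible}\}.
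\]
\end{enumerate}
\end{lemma}
\begin{proof}
A vector $z$ is a left null vector of $D(\omega)+B\Delta C$ exactly when $z=D(\omega)^{-H}C^Hu$ with $u=-\Delta^HB^Hz$. This gives (i). In (ii), necessity and the bound $\|\Delta\|\ge1/\|y\|$ are clear. The bound is attained by $-yu^H/\|y\|^2$ in case (U). In case (H) it is attained by $1/\|y\|$ times the identity or a Householder reflector. Part (iii) follows from (i) and (ii).
\end{proof}

Thus $\mu$ is upper semicontinuous and vanishes at infinity, so the set $\Omega_*$ of global minimizers of $\eta$ is nonempty and compact. We fix a compact interval $\Omega\supseteq\Omega_*$. Taking the Rayleigh quotient of an eigenvector shows that $[-\|J\|,\|J\|]$ is such an interval in case (H). In case (U) one can replace $\|J\|$ by $\|J\|+\bar r\|B\|\|C\|$ for any $\bar r\ge r$.

In case (H) let
\[
K(\omega):=\Im M(\omega),\qquad \nu(\omega):=\min\{\lambda_{\max}(K(\omega)),-\lambda_{\min}(K(\omega))\}.
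\]
The matrix $H_1(\ri\omega)$ of \cite{AMM} is congruent to $K(\omega)$, so it is indefinite exactly when $\nu(\omega)>0$. In case (U) we put $K:=0$ and $\nu:=\infty$.

\begin{lemma}\label{lem:stab}
Let $\nu(\omega)>0$, and let $(u,y)$ be admissible with $\|u\|=1$ and $\|y-M(\omega)u\|\le\delta$. Then $\|M(\omega)u\|\le\mu(\omega)(1+\delta/\nu(\omega))$. In case {\rm(H)}, $\nu(\omega)>0$ also implies $\mu(\omega)\ge\nu(\omega)$.
\end{lemma}
\begin{proof}
Case (U) is trivial. In case (H), the set $\{(\|Mv\|^2,v^HKv):\|v\|=1\}$ is convex by the Toeplitz--Hausdorff theorem. The extreme eigenvectors of $K$ give two points with second coordinates $\ge\nu$ and $\le-\nu$, and with first coordinates $\ge\nu^2$. Hence $\mu\ge\nu$. Since $|u^HKu|\le\delta$, some convex combination of the point of $u$ with one of these two has second coordinate zero and weight at least $\nu/(\nu+\delta)$ on $u$. Hence $\mu^2\ge\|Mu\|^2\nu/(\nu+\delta)$.
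\end{proof}

The DH structure gives explicit lower bounds on $\sigma_0$. The first $h$ for which the next bound is positive is the hypocoercivity index, see \cite{AAM}.

\begin{lemma}\label{lem:beta}
Let $a\ge\max\{\|J\|,\|R\|\}$. For every integer $h\ge0$,
\[
\sigma_0\ \ge\ \beta_h:=\frac1{h+1}\,\lambda_{\min}\Big(\sum_{j=0}^h\frac{(J^j)^HRJ^j}{(2j+1)^2a^{2j}}\Big),
\]
and $\beta_{n-1}>0$.
\end{lemma}
\begin{proof}
Scale so that $a=1$. Then $\beta_h\le1$, so we may assume $\sigma_0\le1$. Take $\omega$ and a unit vector $x$ with $\|D(\omega)x\|=\sigma_0$. Then $\|R^{1/2}x\|^2=\Re(x^HD(\omega)x)\le\sigma_0$, and so $\|(J-\ri\omega I)x\|\le2\sqrt{\sigma_0}$. The same bound holds with $\ri\omega$ replaced by $\lambda=x^HJx$, and $|\lambda|\le1$. Therefore $\|(J^j-\lambda^jI)x\|\le2j\sqrt{\sigma_0}$ and $\|R^{1/2}J^jx\|\le(2j+1)\sqrt{\sigma_0}$. Squaring and summing gives the bound.

The common kernel of $R,RJ,\dots,RJ^{n-1}$ is invariant under $J$. If it were nontrivial, it would contain an eigenvector of $A$ with an imaginary eigenvalue. Hence $\beta_{n-1}>0$.
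\end{proof}

For $R>0$ one can take $h=0$. For second-order systems with positive definite damping one can take $h=1$. If no $\beta_h$ is affordable, one can replace $R$ by $R+\delta I$, for which $\sigma_0\ge\delta$. This changes the problem: the bound obtained then certifies that the perturbed eigenvalues have real part less than $\delta$.

\section{Reduced Problems}\label{sec:red}
Fix any $\beta\in(0,\sigma_0]$ and put $\gamma:=2\|C\|/\beta$. Thus $\|D(\omega)^{-H}C^H\|\le\gamma/2$ on $\R$.

\begin{definition}\label{def:red}
Let $\V\subseteq\C^n$ be a subspace. A pair $(u,z)$ is \emph{feasible} for $\V$ at $\omega$ if
\[
\|u\|=1,\qquad\|z\|\le\gamma,\qquad D(\omega)^Hz-C^Hu\perp\V,\qquad(u,B^Hz)\text{ is admissible}.
\]
Let $\mu_\V(\omega)$ be the maximum of $\|B^Hz\|$ over all feasible pairs. The \emph{reduced backward error} is $\eta_\V(\omega):=1/\mu_\V(\omega)$.
\end{definition}

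\subsection{Interpolation from Below}
For distinct real $\omega_1,\dots,\omega_k$ and an integer $p\ge1$ we define
\begin{equation}\label{eq:Vk}
\V_k:=\sum_{j=1}^k\sum_{l=1}^p\ran\big(D(\omega_j)^{-l}B\big),\qquad
\Pi_k(\omega):=\prod_{j=1}^k\min\Big\{1,\frac{|\omega-\omega_j|}{\sigma(\omega_j)}\Big\}^p.
\end{equation}
The next lemma combines a standard rational Krylov identity with a residual bound of the kind used in model reduction \cite{FAB}.

\begin{lemma}\label{lem:res}
Let $\V\supseteq\V_k$.
\begin{enumerate}
\item[(i)] If $f\perp\V$, $\mathcal I\subseteq\{1,\dots,k\}$, and $\omega\in\C$ is such that $D(\omega)$ is invertible, then
\[
\|f^HD(\omega)^{-1}B\|\le\|f^HD(\omega)^{-1}\|\,\|B\|\prod_{j\in\mathcal I}\Big(\frac{|\omega-\omega_j|}{\sigma(\omega_j)}\Big)^p.
\]
\item[(ii)] If $(u,z)$ is feasible for $\V$ at $\omega\in\R$, then
\[
\|B^Hz-M(\omega)u\|\le2\gamma\|B\|\,\Pi_k(\omega).
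\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\omega=\omega_j$ for some $j\in\mathcal I$, both sides vanish. Otherwise let
\[
\varphi(\lambda)=\prod_{j\in\mathcal I}\Big(\frac{\ri\omega_j-\ri\omega}{\ri\omega_j-\lambda}\Big)^p .
\]
Since $\varphi(\ri\omega)=1$, the function $(1-\varphi(\lambda))/(\ri\omega-\lambda)$ has poles only at the points $\ri\omega_j$, of order at most $p$. It also vanishes at infinity. By partial fractions, the columns of $D(\omega)^{-1}(I-\varphi(A))B$ lie in $\V_k$. Hence $f^HD(\omega)^{-1}B=f^HD(\omega)^{-1}\varphi(A)B$, and we take norms.

(ii) Let $f=D(\omega)^Hz-C^Hu$. Then
\begin{equation}\label{eq:f}
B^Hz-M(\omega)u=B^HD(\omega)^{-H}f,\qquad\|D(\omega)^{-H}f\|\le\tfrac32\gamma .
\end{equation}
Apply (i) with $\mathcal I=\{j:|\omega-\omega_j|<\sigma(\omega_j)\}$.
\end{proof}

We can now state the interpolation theorem. For $p=2$ its hypothesis on $\V$ is that of \cite[Theorem 5.4]{AMM}. No reduced matrix is required to be invertible.

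\begin{theorem}\label{thm:interp}
Let $\V\supseteq\V_k$.
\begin{enumerate}
\item[(i)] If $\V\subseteq\V'$, then $\eta_\V(\omega)\le\eta_{\V'}(\omega)\le\eta(\omega)$ for all $\omega\in\R$.
\item[(ii)] We have $\eta_\V(\omega_j)=\eta(\omega_j)$ for $j=1,\dots,k$, infinite values included. If both functions are differentiable at $\omega_j$, their derivatives agree, even for $p=1$.
\item[(iii)] At every $\omega$ with $\nu(\omega)>0$,
\[
0\le\mu_\V(\omega)-\mu(\omega)\le2\gamma\|B\|\big(1+\mu(\omega)/\nu(\omega)\big)\Pi_k(\omega).
\]
In particular, if $\nu(\omega_j)>0$ and $\eta(\omega_j)<\infty$, then $\eta(\omega)-\eta_\V(\omega)=O(|\omega-\omega_j|^p)$ as $\omega\to\omega_j$, whether or not $\eta$ is smooth.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Enlarging $\V$ shrinks the feasible set. If $\|u\|=1$ and $(u,M(\omega)u)$ is admissible, then $(u,D(\omega)^{-H}C^Hu)$ is feasible for every subspace.

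(ii) By Lemma~\ref{lem:res}(ii), every pair feasible at $\omega_j$ satisfies $B^Hz=M(\omega_j)u$. So $\mu_\V(\omega_j)\le\mu(\omega_j)$, and equality follows from (i). The function $\eta-\eta_\V$ is nonnegative and vanishes at $\omega_j$, so its derivative is zero if it exists.

(iii) Apply Lemma~\ref{lem:stab} with $y=B^Hz$ and $\delta=2\gamma\|B\|\Pi_k(\omega)$, and use $\|y\|\le\|Mu\|+\delta$. For the last claim, $\nu$ and $\mu$ are bounded away from zero near $\omega_j$. This follows from continuity, together with $\mu\ge\nu$ in case (H). Finally, $\eta-\eta_\V\le(\mu_\V-\mu)/\mu^2$.
\end{proof}

\subsection{Evaluation of the Reduced Function}
Although $z\in\C^n$ in Definition~\ref{def:red}, the function $\mu_{\V_k}$ depends only on a small DH system. Let the columns of $U$ be an orthonormal basis of $\V_k+\ran B$, and let those of $UP$ be a basis of $\V_k$. Put
\[
J_k:=U^HJU,\quad R_k:=U^HRU\ge0,\quad B_k:=U^HB,\quad C_k:=CU,
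\]
and $D_k(\omega):=\ri\omega I-(J_k-R_k)$. Let the columns of $\left[\begin{smallmatrix}Y_\zeta\\Y_u\end{smallmatrix}\right]$ be a basis of the solutions $(\zeta,u)$ of
\begin{equation}\label{eq:small}
P^H\big(D_k(\omega)^H\zeta-C_k^Hu\big)=0 .
\end{equation}
Define the Hermitian matrices
\[
F_0:=Y_u^HY_u,\quad F_1:=Y_\zeta^HB_kB_k^HY_\zeta,\quad F_2:=\Im(Y_u^HB_k^HY_\zeta),\quad F_3:=Y_\zeta^HY_\zeta-\gamma^2F_0,
\]
with $F_2:=0$ in case (U).

\begin{theorem}\label{thm:sdp}
The matrices $F_j$ have order at most $m+m'$, and
\[
\mu_{\V_k}(\omega)^2=\inf\{\lambda\ge0:\lambda F_0-F_1+tF_2+\tau F_3\ge0\text{ for some }t\in\R,\ \tau\ge0\}.
\]
\end{theorem}
\begin{proof}
From $AD(\omega_j)^{-l}=\ri\omega_jD(\omega_j)^{-l}-D(\omega_j)^{-(l-1)}$ we get $A\V_k\subseteq\ran U$. Hence $D(\omega)UP=UD_k(\omega)P$, and $D_k(\omega)P$ has full column rank. This bounds the order.

Replacing $z$ by $UU^Hz$ preserves feasibility and $B^Hz$. So we may take $z=U\zeta$, and the orthogonality condition becomes (\ref{eq:small}).

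The semidefinite program in the statement is strictly feasible: take $t=0$, $\tau>\|B\|^2$ and $\lambda>\tau\gamma^2$. By duality, its value is the maximum of $\tr F_1X$ over the compact set
\[
\{X\ge0:\tr F_0X\le1,\ \tr F_2X=0,\ \tr F_3X\le0\}.
\]
We use the usual rank argument, see \cite{Pat}. If $X$ has rank at least two, the Hermitian matrices with range in $\ran X$ form a real space of dimension at least four. A nonzero element of this space is annihilated by the three trace functionals, so $X$ is not an extreme point. The maximum is therefore attained at rank at most one. Matrices of rank one in the set correspond, up to scaling, to feasible pairs.
\end{proof}

\section{The Subspace Framework}\label{sec:frame}
Algorithm~\ref{alg} states the method. Each iteration costs one factorization of $D(\omega_k)$ and at most $pm$ solves. The maximum in line~2 exists by compactness, and it is at least $1/r$ by Theorem~\ref{thm:interp}(i). We call an iteration an \emph{expansion} if it reaches line~5. Every iteration except the last is an expansion. By Lemma~\ref{lem:res}(ii), a repeated frequency gives $w_k=0$, so the frequencies of the expansions are distinct.

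\begin{algorithm}[ht]
\caption{Globally convergent subspace method for the stability radius $r$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $J,R,B,C$, the bound $\beta$, the interval $\Omega$, $p\ge1$, $\eps\in[0,\frac12]$. Set $\V_0=\{0\}$.
\FOR{$k=1,2,\dots$}
\STATE Let $(\omega_k,u_k,z_k)$ maximize $\|B^Hz\|$ over $\omega\in\Omega$ and $(u,z)$ feasible for $\V_{k-1}$ at $\omega$.
\STATE $y_k\gets B^Hz_k$, \ $\underline r_k\gets1/\|y_k\|$, \ $w_k\gets y_k-M(\omega_k)u_k$.
\STATE If $\|w_k\|\le\eps\|M(\omega_k)u_k\|$, then return $\underline r_k$.
\STATE $\V_k\gets\V_{k-1}+\sum_{l=1}^p\ran(D(\omega_k)^{-l}B)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Global Convergence}
Our bounds use the quantities
\[
N:=\max\Big\{1,\Big\lceil3\int_\Omega\frac{d\omega}{\sigma(\omega)}\Big\rceil\Big\},\qquad
\Gamma:=4\gamma r\|B\|=\frac{8r\|B\|\|C\|}{\beta}\ge8,
\]
and $\sigma_1:=\max_\Omega\|D(\omega)\|$. The algorithm does not need to know them.

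\begin{theorem}\label{thm:global}
The following statements hold for Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] We have $\underline r_1\le\underline r_2\le\dots\le r$. The algorithm stops after at most $n$ expansions, and its output satisfies $r_\eps\le\underline r_k\le r$. If $\nu(\omega_k)>0$ at termination, then also
\[
r\le\eta(\omega_k)\le(1+\eps)\big(1+\eps\|M(\omega_k)\|/\nu(\omega_k)\big)\,\underline r_k .
\]
\item[(ii)] For $\eps>0$, the number of expansions is at most $N\lceil p^{-1}\log_2(\Gamma/\eps)\rceil$.
\item[(iii)] Let $\eps>0$. Suppose that a subspace $\mathcal Y$ of dimension $d\ge1$ satisfies
\[
\dist(D(\omega)^{-1}Bv,\mathcal Y)\le\delta:=\frac{\eps^2\sigma_0\|B\|}{2\Gamma^2\sigma_1^2}\qquad\text{for all }\omega\in\Omega,\ \|v\|=1 .
\]
Then there are fewer than $2d$ expansions.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:res}(ii) gives, in every iteration,
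\begin{equation}\label{eq:up}
2r\|w_k\|\le\Gamma\,\Pi_{k-1}(\omega_k).
\end{equation}
In an expansion, $\|w_k\|>\eps(\|y_k\|-\|w_k\|)$ and $\|y_k\|\ge1/r$, so
\begin{equation}\label{eq:low}
\eps<2r\|w_k\| .
\end{equation}

(i) Monotonicity and $\underline r_k\le r$ follow from Theorem~\ref{thm:interp}(i). If $w_k\ne0$, then $\ran(D(\omega_k)^{-1}B)\not\subseteq\V_{k-1}$ by (\ref{eq:f}). So each expansion increases the dimension.

At termination, $x:=M(\omega_k)u_k$ is nonzero because $y_k\ne0$. By Lemma~\ref{lem:char}(ii) there is $\Delta\in\mathcal S$ with $\Delta^Hy_k=-u_k$ and $\|\Delta\|=\underline r_k$. Put $E^H:=\Delta^Hw_kx^H/\|x\|^2$. Then $\|E\|\le\eps\|\Delta\|$ and $(\Delta+E)^Hx=-u_k$. Lemma~\ref{lem:char}(i) now gives $r_\eps\le\underline r_k$. The last claim follows from $\|y_k\|\le(1+\eps)\|x\|$ and Lemma~\ref{lem:stab}.

(ii) Split $\Omega$ into $N$ intervals, called \emph{cells}, on each of which $\int d\omega/\sigma\le\frac13$. Let $\omega,\omega'$ lie in one cell. Since $\sigma$ is $1$-Lipschitz, $\ln(1+|\omega-\omega'|/\sigma(\omega'))\le\frac13$. Hence
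\begin{equation}\label{eq:cell}
|\omega-\omega'|\le0.4\,\sigma(\omega').
\end{equation}
If an expansion has $j$ predecessors in its cell, then (\ref{eq:up})--(\ref{eq:cell}) give $\eps<\Gamma2^{-pj}$. So each cell contains at most $\lceil p^{-1}\log_2(\Gamma/\eps)\rceil$ expansions.

(iii) We adapt the determinant argument for greedy reduced bases \cite{DPW}. Suppose that there are $2d$ expansions. The vector $f$ in (\ref{eq:f}) is orthogonal to $\V_{k-1}$ and has norm at most $2\gamma\sigma_1$. By (\ref{eq:low}) there are unit vectors $v_k$ such that $x_k:=D(\omega_k)^{-1}Bv_k\in\V_k$ satisfies
\[
\dist(x_k,\V_{k-1})>\tau:=\eps\|B\|/(\Gamma\sigma_1).
\]
For $X=[x_1,\dots,x_{2d}]$ this gives $\det X^HX>\tau^{4d}$. The $d$ largest eigenvalues of $X^HX$ sum to at most $2d\|B\|^2/\sigma_0^2$, and the others sum to at most $2d\delta^2$. By the inequality of the arithmetic and geometric means,
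\[
\det X^HX\le(2\delta\|B\|/\sigma_0)^{2d}=\tau^{4d},
\]
which is a contradiction.
\end{proof}

The number $N$ is large when there are many lightly damped modes. Part (iii) shows that such modes cost little if $B$ hardly excites them.

\subsection{Rate of Convergence}
We measure how far a frequency is from being optimal by
\[
\psi(\omega):=\min\{\|y-M(\omega)u\|:\|u\|=1,\ \|y\|\ge1/r,\ (u,y)\text{ admissible}\}.
\]
Unlike $\eta$, this function is always continuous. It is semialgebraic, and its zero set is $\Omega_*$. Put $\chi(\omega):=2\dist(\omega,\Omega_*)/\sigma_0$.

The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set with $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^q\le{\rm const}\cdot|f|$ for some positive integer $q$. Hence there always exist $c\in(0,1]$ and $q\ge1$ with
\begin{equation}\label{eq:loj}
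2r\,\psi(\omega)\ge c\,\chi(\omega)^q\qquad(\omega\in\Omega).
\end{equation}
If $\nu>0$ on $\Omega_*$, then Lemma~\ref{lem:stab} shows that any $q\ge1$ with $\eta-r\ge{\rm const}\cdot\chi^q$ near $\Omega_*$ can be used.

The set $\Omega_*$ is always finite in case (U), because the rational function $\det(I-r^2M^HM)$ vanishes on it and tends to $1$ at infinity. It is also finite in case (H) with $m=1$, because the rational function $K$ vanishes on it and $\omega K(\omega)\to\|B\|^2$.

For a sharper rate in the smooth case, let $H(\omega,t):=M(\omega)^HM(\omega)+tK(\omega)$.

\begin{definition}\label{def:reg}
A point $\omega_*\in\Omega_*$ is \emph{regular} if
\begin{enumerate}
\item[(a)] in case {\rm(H)}, $K(\omega_*)$ is indefinite and nonsingular;
\item[(b)] $\lambda_{\max}(H(\omega_*,t_*))$ is simple, where $t_*$ minimizes $\lambda_{\max}(H(\omega_*,\cdot))$, with $t_*:=0$ in case {\rm(U)};
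\item[(c)] $\eta''(\omega_*)>0$.
\end{enumerate}
The \emph{regularity data} are $r$, $\sigma_0$, $\|B\|\|C\|$, $\eta''(\omega_*)$, the eigenvalue gap in {\rm(b)} and, in case {\rm(H)}, $\sigma_{\min}(K(\omega_*))$.
\end{definition}

The matrices $M^HM+tK$ and $MM^H+tK$ have the same spectrum, as one sees by completing the square with $M+\frac{\ri t}2I$. By a congruence, (a) and (b) are therefore the smoothness conditions of \cite[Section 5.2.1]{AMM}. The next proof shows that they make $\eta$ analytic near $\omega_*$.

\begin{lemma}\label{lem:reg}
Let $\omega_*$ be regular. There are $\tau_0,C_0>0$, depending only on the regularity data, with the following property. Let $(\xi,u,z)$ solve the problem in line~2 for some subspace $\V$, with $|\xi-\omega_*|\le\tau_0$. Put
\[
f:=D(\xi)^Hz-C^Hu,\qquad w(\omega):=B^HD(\omega)^{-H}f .
\]
If $\|w(\omega)\|\le\tau$ and $\|w'(\omega)\|\le\tau$ for all $\omega$ between $\xi$ and $\omega_*$, where $\tau\le\tau_0$, then $|\xi-\omega_*|\le C_0\tau$.
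\end{lemma}
\begin{proof}
We have $\|M^{(j)}\|\le j!\,\|B\|\|C\|\sigma_0^{-j-1}$, and $|t_*|\le\|M\|^2/\sigma_{\min}(K(\omega_*))$ in case (H). So all constants below depend only on the regularity data.

\emph{Step 1: quadratic growth.} Let $u_*$ be a unit eigenvector for the eigenvalue in (b). In case (H), stationarity in $t$ gives $u_*^HK(\omega_*)u_*=0$, while $K(\omega_*)u_*\ne0$. By second-order eigenvalue perturbation theory, $\partial_t^2\lambda_{\max}>0$ at $(\omega_*,t_*)$. The implicit function theorem gives analytic $t(\omega)$ and $u(\omega)$ near $\omega_*$, where $u(\omega)$ is a unit dominant eigenvector of $H(\omega,t(\omega))$ and $u(\omega)^HK(\omega)u(\omega)=0$. In case (U) we take $t(\omega)=0$.

By Lemma~\ref{lem:char}(iii), $\lambda_{\max}(H(\omega,t(\omega)))=\mu(\omega)^2$. Put $\mathcal L(\omega,v):=v^HH(\omega,t(\omega))v$. The eigenvalue gap and (c) give $c_0>0$ such that
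\begin{equation}\label{eq:growth}
\mathcal L(\omega,v)\le r^{-2}-c_0\big(|\omega-\omega_*|+\|v-u_*\|\big)^2
\end{equation}
for $\omega$ near $\omega_*$ and all unit $v$ with $u_*^Hv\ge0$. If $(v,M(\omega)v+x)$ is admissible, then
\[
\|M(\omega)v+x\|^2=\mathcal L(\omega,v)+\Phi(\omega,v,x),
\]
where $\Phi(\omega,v,x):=2\Re(x^HM(\omega)v)+\|x\|^2+t(\omega)\Im(v^Hx)$, and the last term is omitted in case (U).

Multiply $(u,z)$ by a phase so that $u_*^Hu\ge0$, and put $a:=|\xi-\omega_*|+\|u-u_*\|$. By (\ref{eq:f}) and (\ref{eq:growth}),
\begin{equation}\label{eq:val}
r^{-2}\le\|B^Hz\|^2\le r^{-2}-c_0a^2+\Phi(\xi,u,w(\xi)).
\end{equation}
In particular $a=O(\sqrt\tau)$.

\emph{Step 2: a competitor at $\omega_*$.} For every $\theta\in[0,1]$ there is a unit vector $u'$ with $\|u'-u_*\|\le C_1\tau$ such that $(u',M(\omega_*)u'+\theta w(\omega_*))$ is admissible, where $C_1$ does not depend on $\theta$. In case (U) take $u'=u_*$. In case (H) apply the intermediate value theorem along the normalized curve $u_*+\alpha K(\omega_*)u_*$. On this curve the quadratic form of $K(\omega_*)$ equals $2\alpha\|K(\omega_*)u_*\|^2+O(\alpha^2)$.

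Choose $\theta$ by $1-\theta=2a/\sigma_0+a+C_1\tau$. It lies in $[0,1]$ if $\tau_0$ is small. With $D_*:=D(\omega_*)$, put
\[
z':=D_*^{-H}(C^Hu'+\theta f)=\theta D_*^{-H}D(\xi)^Hz+D_*^{-H}C^H\big(\theta(u'-u)+(1-\theta)u'\big).
\]
Since $\|D_*^{-H}D(\xi)^H\|\le1+a/\sigma_0$ and $\|D_*^{-H}C^H\|\le\gamma/2$, we get
\[
\|z'\|/\gamma\le\theta+a/\sigma_0+\tfrac12(a+C_1\tau)+\tfrac12(1-\theta)=1 .
\]
Hence $(u',z')$ is feasible for $\V$ at $\omega_*$, and $B^Hz'=M(\omega_*)u'+\theta w(\omega_*)$.

\emph{Step 3: comparison.} Since $u_*$ is an eigenvector, $\mathcal L(\omega_*,u')\ge r^{-2}-O(\tau^2)$. Moreover $\|w(\xi)-\theta w(\omega_*)\|=O(\tau(a+\tau))$. Therefore
\[
\|B^Hz'\|^2\ge r^{-2}+\Phi(\xi,u,w(\xi))-O(\tau(a+\tau)).
\]
By optimality, $\|B^Hz'\|\le\|B^Hz\|$. With (\ref{eq:val}) this gives $c_0a^2=O(\tau(a+\tau))$, and so $a=O(\tau)$.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that $\Omega_*$ consists of $s<\infty$ points. Let $c,q$ satisfy (\ref{eq:loj}), let $0<\eps\le\frac12$, and put
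\[
k_0:=\lceil p^{-1}\log_2(2\Gamma/c)\rceil,\qquad\rho:=1+p/q .
\]
\begin{enumerate}
\item[(i)] Apart from at most $Nk_0$ exceptions, the iterates $\omega_k$ form $s$ subsequences, one for each $\omega_*\in\Omega_*$. The $i$th member of such a subsequence lies within $\sigma_02^{-\rho^{i-1}/q}$ of $\omega_*$. The number of expansions is at most
\[
Nk_0+s\lceil\log_\rho\log_2(1/\eps)\rceil .
\]
\item[(ii)] If every point of $\Omega_*$ is regular, then {\rm(i)} holds with
\[
\rho=\frac{p+\sqrt{p^2+4}}2
\]
and with $c$ in $k_0$ replaced by a constant $c'\in(0,c]$ that depends only on $c,q,p$ and the regularity data.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The pair $(u_k,y_k)$ competes in the definition of $\psi(\omega_k)$. So (\ref{eq:up}) and (\ref{eq:loj}) give
\begin{equation}\label{eq:chi}
c\,\chi(\omega_k)^q\le\Gamma\,\Pi_{k-1}(\omega_k).
\end{equation}
Call the first $k_0$ iterates in each cell \emph{early} and all others \emph{late}. At a late iterate, the early iterates of its cell contribute to $\Pi_{k-1}$ a factor of at most $2^{-pk_0}\le c/(2\Gamma)$, by (\ref{eq:cell}).

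Assign each late iterate to a nearest point of $\Omega_*$. Let $\xi_1,\xi_2,\dots$ be those assigned to $\omega_*$, in order of appearance, and put
\[
\delta_i:=\max_{l\ge i}\chi(\xi_l),\qquad P_i:=\tfrac12\prod_{j<i}\delta_j^p .
\]
For $j<l$ we have $|\xi_l-\xi_j|\le\sigma_0\delta_j$. Hence $\Gamma\,\Pi_{k-1}(\omega_k)\le cP_i$ whenever $\omega_k=\xi_l$ with $l\ge i$. By (\ref{eq:chi}), $\delta_i^q\le P_i$. Therefore $P_{i+1}=P_i\delta_i^p\le P_i^\rho$, and so
\[
\delta_i^q\le P_i\le2^{-\rho^{i-1}}.
\]
If $\xi_i$ is an expansion, then $\eps<P_i$ by (\ref{eq:up}) and (\ref{eq:low}). This forces $i\le\lceil\log_\rho\log_2(1/\eps)\rceil$.

(ii) Repeat the construction with the new $k_0$, so that $\Gamma2^{-pk_0}\le c'/2$. By (\ref{eq:chi}), $\delta_1\le(c'/c)^{1/q}$. We take $c'$ so small that $\delta_1\le\min\{1/15,\,2^{-\rho-1},\,\tau_0/\sigma_0\}$.

Fix $l>i$ with $\delta_i>0$, and let $f,w$ belong to the iterate $\xi_l$ as in Lemma~\ref{lem:reg}. On the complex disc $|\omega-\omega_*|\le\sigma_0\delta_i$ we have
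\[
|\omega-\xi_l|\le\sigma_0/10,\qquad|\omega-\xi_j|\le2\sigma_0\delta_j\quad(j\le i).
\]
The first inequality and (\ref{eq:f}) give $\|f^HD(\omega)^{-1}\|\le\frac32\gamma\cdot\frac{10}9\le2\gamma$. Together with (\ref{eq:cell}), it also gives $|\omega-\omega_j|\le\sigma(\omega_j)/2$ for the early iterates $\omega_j$ in the cell of $\xi_l$. Apply Lemma~\ref{lem:res}(i) to these early iterates and to $\xi_1,\dots,\xi_i$. With $x_j:=2\delta_j$, we obtain on the disc
\[
\|f^HD(\omega)^{-1}B\|\le\frac{c'}{4r}\prod_{j\le i}x_j^p .
\]
The function $f^HD(\omega)^{-1}B$ is holomorphic there and equals $w(\omega)^H$ for real $\omega$. The segment from $\xi_l$ to $\omega_*$ lies in the concentric disc of half the radius. By Cauchy's estimate, Lemma~\ref{lem:reg} applies with $\tau=O(c')\,x_i^{-1}\prod_{j\le i}x_j^p$. For $c'$ small enough, taking the maximum over $l>i$ gives
\[
x_{i+1}\le2^{-\rho-1}\,x_i^{p-1}\prod_{j<i}x_j^p .
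\]
This is trivial if $\delta_i=0$. Since $\rho^2=p\rho+1$, we have
\[
\rho+1+p\sum_{j=1}^i\rho^j-\rho^i=\rho^{i+1}.
\]
Starting from $x_1\le2^{-\rho}$, induction gives $x_i\le2^{-\rho^i}$. Hence $\delta_i^q\le2^{-\rho^{i-1}}$ and $P_i\le2^{-\rho^{i-1}}$, and we conclude as in (i).
\end{proof}

Since the algorithm terminates in finite dimension, the content of Theorem~\ref{thm:rate} lies in constants that do not involve $n$. No hypothesis on the reduced functions or on the convergence of the iterates is needed. In the regular case, $p=1$ already gives the order $(1+\sqrt5)/2$, with half as many vectors per iteration as \cite{AMM}.

\section{A Lower Bound on the Number of Solves}\label{sec:lower}
This section concerns case (H). We first show that $\eta$ can be minimal on a whole interval.

\begin{example}\label{ex}\rm
Let
\[
A_0:=\diag\left(\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\ \frac12\begin{bmatrix}-3&-3\\3&-1\end{bmatrix}\right),\qquad B_0:=\sqrt2\,[e_1,\ e_3].
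\]
Put $a:=(2+\ri\omega)^2$, $n_1:=-\omega^2$ and $n_2:=2-\omega^2$. Direct computation gives
\[
M(\omega)^H=\diag\Big(\frac{a-n_1}{a+n_1},\frac{a-n_2}{a+n_2}\Big),
\]
where $|a+n_1|^2=16+4\omega^4$ and $|a+n_2|^2=32+4(\omega^2-1)^2$. For a unit vector $u$, put $y:=M(\omega)u$ and $\lambda:=\sum_{j}|u_j|^2n_j/|a+n_j|^2$. Then
\[
1-\|y\|^2=4(4-\omega^2)\lambda,\qquad|\Im(u^Hy)|=8|\omega\lambda|,\qquad\lambda\ge-\omega^2/16 .
\]
For $0<|\omega|\le\sqrt2$, admissibility means $\lambda=0$. This can be achieved, and it forces $\|y\|=1$. So $\eta(\omega)=1$ at all these frequencies. We claim that
\begin{equation}\label{eq:reps}
r_\eps\ge1-3\eps^{2/3}\qquad(0\le\eps\le1),
\end{equation}
and in particular $r=1$.

Suppose $(\Delta+E)^Hy=-u$ with $\Delta=\Delta^H$, $\|\Delta\|\le1$ and $\|E\|\le\eps\|\Delta\|$. Then $\|\Delta\|\ge1/((1+\eps)\|y\|)$ and $8|\omega\lambda|\le\eps\|y\|^2$. If $\|y\|\le1$, we are done. Otherwise $|\omega|<2$ and $\lambda<0$, because $\lambda\le0$ for $|\omega|\ge2$. Then
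\[
|\lambda|^3\le\omega^2\lambda^2/16\le\eps^2\|y\|^4/1024,
\]
so $\|y\|^2-1\le16|\lambda|\le2\eps^{2/3}\|y\|^2$. Hence $1/\|y\|\ge1-2\eps^{2/3}$, and (\ref{eq:reps}) follows.
\end{example}

For $0<\beta\le\frac14$, let $\mathcal C_\beta$ be the class of DH systems of any order with
\[
Q=I,\qquad\|J\|\le2,\qquad\beta I\le R\le2I,\qquad B^HB=2I_2,\qquad r\le1 .
\]
An algorithm is given $B$, $\beta$ and $\eps$, and it accesses $A$ only through \emph{queries}. A query is a product with $A$ or $A^H$, or a solve with $\lambda I-A$ or its adjoint. The algorithm chooses the vector and the shift $\lambda$, with $\Re\lambda\ge0$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le\beta^9$. Suppose that a deterministic algorithm returns a number in $[r_\eps,r]$ for every system in $\mathcal C_\beta$, using at most $k\ge1$ queries. Then
\[
k\ge\frac{\ln(1/\eps)}{192\pi\beta}.
\]
For fixed $p$, Algorithm~\ref{alg} performs this task with $O(\beta^{-1}\ln(1/\eps))$ queries.
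\end{theorem}
\begin{proof}
On $\mathcal C_\beta$ we have $\sigma_0\ge\beta$. With $\Omega=[-2,2]$ this gives $N\le\lceil12/\beta\rceil$ and $\Gamma\le16/\beta$. Each iteration, including the update of the reduced matrices, takes $O(p)$ queries. The upper bound now follows from Theorem~\ref{thm:global}(ii).

For the lower bound we use a resisting oracle in the sense of \cite{NY}. Put $L:=8k$, $\alpha:=\beta/2$, $g:=L^{-1/2}(1,\dots,1)^T\in\C^L$, and
\[
Z:=-2\beta I+\ri\diag(1/L,2/L,\dots,1).
\]
For $F\in\C^{2L\times2L}$ with $\|F\|\le1$, define
\[
A(F):=\begin{bmatrix}A_0&0&\alpha B_0(g^T\otimes I_2)\\ \alpha(g\otimes I_2)B_0^H&Z\otimes I_2&0\\0&\alpha F&Z\otimes I_2\end{bmatrix},\qquad
B:=\begin{bmatrix}B_0\\0\\0\end{bmatrix}.
\]
The off-diagonal part has norm at most $\beta$, so $\|J\|\le2$ and $\beta I\le R\le2I$. For $F=0$, the function $M$ is that of Example~\ref{ex}. Hence $A(0)$ belongs to $\mathcal C_\beta$ and satisfies (\ref{eq:reps}).

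Run the algorithm on $A(0)$. Each query reveals $A(0)v$ or $A(0)^Hv$ for one vector $v$, which is the solution if the query is a solve. The second and third blocks of $v$ each consist of two vectors in $\C^L$. Let $\mathcal K\subseteq\C^L$ be spanned by the vectors from the second blocks and the complex conjugates of those from the third blocks. Then $\dim\mathcal K\le4k=L/2$.

Let $b\perp\mathcal K$ be a unit vector, and let $F=-\bar bb^H\otimes\Delta_0$ with $\|\Delta_0\|=1$. Then $A(F)-A(0)$ and its adjoint annihilate all these vectors $v$. So the algorithm receives the same answers and returns the same number for $A(F)$.

We now choose $b$. Let $x_j:=(\ri(j/L)I-Z)^{-1}g$. Then $x_j=L^{-1/2}Xe_j$, where $X$ is the Hermitian matrix with entries $X_{lj}=1/(2\beta+\ri(j-l)/L)$. Restricting the following integral to one period gives
\[
v^HXv=\int_0^\infty e^{-2\beta t}\Big|\sum_jv_je^{-\ri jt/L}\Big|^2dt\ge2\pi Le^{-4\pi\beta L}\|v\|^2 .
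\]
Let $P$ be the orthogonal projector onto $X^{-1}\mathcal K$. Since $\tr P\le L/2$, some $j$ has $P_{jj}\le\frac12$. Let $b$ be the normalization of $X^{-1}(I-P)e_j$. Then $b\perp\mathcal K$, and
\[
b^Hx_j\ge L^{-1/2}(1-P_{jj})^{1/2}\lambda_{\min}(X)\ge\pi\sqrt{2L}\,e^{-4\pi\beta L}.
\]
Since also $\|x_j\|\le1/(2\beta)$, the number $\phi:=\alpha^3(b^Hx_j)^2$ satisfies
\[
3\beta^3e^{-64\pi\beta k}\le\phi<1 .
\]

Let $\omega=j/L\in(0,1]$. By Example~\ref{ex}, we can choose a Hermitian $\Delta_0$ of norm one with $\ri\omega\in\Lambda(A_0-B_0\Delta_0B_0^H)$. Eliminating the second and third blocks shows that
\[
\ri\omega\in\Lambda(A(F)-B\Delta B^H)\iff\ri\omega\in\Lambda\big(A_0-B_0(\Delta+\phi\Delta_0)B_0^H\big).
\]
The choice $\Delta=(1-\phi)\Delta_0$ shows that $A(F)$ has radius at most $1-\phi$. In particular it belongs to $\mathcal C_\beta$.

The common output is thus at least $1-3\eps^{2/3}$ and at most $1-\phi$. Hence $\beta^3e^{-64\pi\beta k}\le\eps^{2/3}$. Since $\beta^3\ge\eps^{1/3}$, the bound on $k$ follows.
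\end{proof}

The proof counts queries only on the systems $A(0)$. These share one function $M$, and their values of $N$ and $\Gamma$ are bounded independently of $L$. So a bound like that of Theorem~\ref{thm:rate} cannot hold when $\Omega_*$ is allowed to be an interval.

\section{Concluding Remarks}
With a relaxation as the reduced problem, the subspaces of \cite{AMM} give interpolation from below. This yields guaranteed lower bounds on the radius, global convergence, and a superlinear rate whenever the set of optimal frequencies is finite.

Our bounds count operations with the large matrices. The problem in line~2 of Algorithm~\ref{alg} is semialgebraic and of small size, and Theorem~\ref{thm:sdp} evaluates its objective by a semidefinite program of order at most $m+m'$. It remains a nonconvex problem in $\omega$, and we have not bounded the cost of solving it. We have not analyzed rounding errors, and we report no numerical experiments. It is also open whether Theorem~\ref{thm:lower} extends to randomized algorithms.

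\end{document}
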